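# Shadow tomography on tight measurement frames without the frame operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Innocenti *et al.* [PRX Quantum **4**, 040328 (2023)]: tight rank-1 measurements estimate bounded rank-1 observables with an averaged variance that stays bounded in every dimension, and they are optimal for this task. The proof evaluates the unbiasedness condition at the observable itself, in place of the state, and completes one square. The resulting identity gives the exact variance, the optimality of the estimator, the optimality of the measurement, and the cases of equality. No frame superoperator is introduced, and no optimization problem is solved. The identity also gives the exact excess variance of every other unbiased protocol.

## I. Introduction

Many properties of a quantum state can be estimated from far fewer copies than are needed to reconstruct it [1]. Classical shadows achieve this by assigning to each measurement outcome an unbiased estimate of the quantity of interest [2]. They were first developed for random unitary rotations, and later extended to general measurements [3,4].

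Innocenti *et al.* [5] studied classical shadows through the theory of measurement frames [6–10]. Their main result is an exact expression for the state-averaged variance of any tight rank-1 measurement, Eq. (27) of Ref. [5]. It comes with two optimality statements: no other unbiased estimator performs as well and, on average over unitarily equivalent observables, neither does any other measurement.

The derivations of the complete result known to us proceed in stages. One inverts the frame superoperator of the measurement, proves that the inverse gives the best estimator, and then optimizes over the spectrum of the superoperator [5,6,10].

Here, we replace these stages with a single identity. We write down the usual shadow estimator for *every* measurement, including those for which it is biased. Its correlation with an unbiased estimator turns out to depend on neither that estimator nor the measurement. Expanding the squared distance between the two estimators then proves the theorem.

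*Outline* — Section II sets up the problem and proves two elementary facts. Section III states and proves the main theorem, using only Sec. II. Section IV recovers the accompanying results of Ref. [5] on general frames and 3-designs. Section V compares the argument with earlier ones, and Sec. VI concludes. The appendices contain derivations for Sec. IV and a toy example.

## II. Estimators on measurement frames

In this section, we express tightness as an unbiasedness condition and compute the Haar average that we need. Both facts are standard.

*Notation* — Let $d\ge2$. For Hermitian operators on $\mathbb C^d$ we write $\langle X,Y\rangle=\operatorname{tr}(XY)$, $\|X\|^2=\langle X,X\rangle$, and $X_0=X-\operatorname{tr}(X)I/d$. As in Ref. [5], a measurement is a finite positive operator-valued measure (POVM) $\boldsymbol\mu=(\mu_b)_b$. After discarding zero elements, we write

$$
\mu_b=d\,q_b\,\sigma_b,\qquad q_b=\operatorname{tr}(\mu_b)/d .
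$$

Each $\sigma_b$ is a state, and $q$ is the outcome distribution for the input $I/d$. The symbol $\mathbb E$ always denotes the average over $b$ with weights $q_b$. The average purity $\wp=\mathbb E[\operatorname{tr}\sigma_b^2]$ is at most 1, with equality iff every $\mu_b$ has rank one.

*Unbiased estimators* — A real function $\hat o(b)$ is an unbiased estimator of an observable $\mathcal O$ if its mean is $\langle\mathcal O,\rho\rangle$ for every input state $\rho$. Since states span the Hermitian operators, this is equivalent to

$$
\sum_b\hat o(b)\langle\mu_b,X\rangle=\langle\mathcal O,X\rangle\qquad\text{for all Hermitian }X. \tag{1}
$$

Given a state $\rho$ of purity $P=\operatorname{tr}\rho^2$, the averaged variance is

$$
\overline{\operatorname{Var}}[\hat o]=\int dU\,\operatorname{Var}[\hat o\,|\,U\rho U^\dagger],
$$

where $dU$ is the normalized Haar measure on the unitary group.

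For any POVM, we define the *reference estimator*

$$
\hat r_{\mathcal O}(b)=(d+1)\langle\mathcal O,\sigma_b\rangle-\operatorname{tr}\mathcal O. \tag{2}
$$

It is linear in $\mathcal O$ and satisfies $\hat r_I=1$. In general it is biased.

*Tight measurements* — A POVM is *tight rank-1* if the $\sigma_b$ form a weighted 2-design, that is,

$$
d(d+1)\,\mathbb E[\sigma_b\otimes\sigma_b]=I\otimes I+W, \tag{3}
$$

with $W$ the swap operator. Pairing Eq. (3) with $W$ gives $\wp=1$, so the rank condition is automatic. Pairing it with $\mathcal O\otimes X$ and rearranging gives

$$
\sum_b\hat r_{\mathcal O}(b)\langle\mu_b,X\rangle=\langle\mathcal O,X\rangle .
$$

The products $\mathcal O\otimes X$ span the Hermitian operators on two copies. Therefore,

$$
\boldsymbol\mu\text{ is tight rank-1}\iff\hat r_{\mathcal O}\text{ is unbiased for every }\mathcal O. \tag{4}
$$

*Averages over unitary orbits* — For Hermitian $X,Y$ with $\operatorname{tr}X=0$,

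$$
\int dU\,\langle X,UYU^\dagger\rangle^2=\frac{\|X\|^2\,\|Y_0\|^2}{d^2-1}. \tag{5}
$$

Indeed, the integral is a quadratic form in $X$ that is invariant under unitary conjugation. On $X=\operatorname{diag}(x_1,\dots,x_d)$ it is thus symmetric in the $x_i$, and has the form $\alpha\sum_i x_i^2+\gamma(\sum_i x_i)^2$. It therefore equals $\alpha\|X\|^2$ for every traceless $X$. Summing over an orthonormal basis of the traceless Hermitian operators gives $(d^2-1)\alpha=\|Y_0\|^2$, which proves Eq. (5). Replacing $U$ with $U^\dagger$, we may equally rotate $X$ instead of $Y$.

Now let $\hat o$ be unbiased for a traceless $\mathcal O$. Its second moment is linear in the input state, and $\int dU\,U\rho U^\dagger=I/d$. The average of its squared mean is given by Eq. (5). Hence

$$
\overline{\operatorname{Var}}[\hat o]=\mathbb E[\hat o^2]-\kappa\|\mathcal O\|^2,\qquad\kappa=\frac{P-1/d}{d^2-1}. \tag{6}
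$$

## III. Averaged variance and optimality

In this section, we prove the main theorem and derive its consequences for the number of samples and for state tomography. Set

$$
c_P=\frac{d+1}{d}-\kappa=\frac{d^2+d-1-P}{d^2-1}\le\frac32 .
$$

**Theorem.** Let $\mathcal O$ be an observable and $\rho$ a state of purity $P$.

**(a)** If $\boldsymbol\mu$ is tight rank-1, then $\hat r_{\mathcal O}$ is unbiased, and every unbiased estimator $\hat o$ of $\mathcal O$ satisfies

$$
\overline{\operatorname{Var}}[\hat o]=c_P\|\mathcal O_0\|^2+\mathbb E[(\hat o-\hat r_{\mathcal O})^2]. \tag{7}
$$

Thus $\hat r_{\mathcal O}$ is the unique optimal unbiased estimator, and its averaged variance is $c_P\|\mathcal O_0\|^2$.

**(b)** Let $\boldsymbol\mu$ be any POVM, and let $\hat o_U$ be any measurable family of unbiased estimators of the observables $U\mathcal OU^\dagger$. Writing $\hat r_U=\hat r_{U\mathcal OU^\dagger}$, we have

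$$
\int dU\,\overline{\operatorname{Var}}[\hat o_U]
=\Big[c_P+\frac{d+1}{d-1}(1-\wp)\Big]\|\mathcal O_0\|^2
+\int dU\,\mathbb E[(\hat o_U-\hat r_U)^2]. \tag{8}
$$

This is at least $c_P\|\mathcal O_0\|^2$. For $\mathcal O_0\ne0$, equality holds iff $\boldsymbol\mu$ is tight rank-1 and $\hat o_U=\hat r_U$ for almost every $U$.

In the notation of Ref. [5], $\|\mathcal O_0\|^2=Vd$. Part (a) contains their Eq. (27), and part (b) contains the lower bound of their Appendix F with its equality case.

*Proof* — Adding $tI$ to an observable and $t$ to its estimators changes none of the terms above, so assume $\operatorname{tr}\mathcal O=0$. Setting $X=\frac{d+1}{d}\mathcal O$ in Eq. (1) gives, for every POVM and every unbiased $\hat o$,

$$
\mathbb E[\hat o\,\hat r_{\mathcal O}]=\frac{d+1}{d}\|\mathcal O\|^2. \tag{9}
$$

Substituting $\hat o^2=(\hat o-\hat r_{\mathcal O})^2+2\hat o\,\hat r_{\mathcal O}-\hat r_{\mathcal O}^2$ in Eq. (6), we obtain

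$$
\boxed{\;\overline{\operatorname{Var}}[\hat o]=c_P\|\mathcal O\|^2+\mathbb E[(\hat o-\hat r_{\mathcal O})^2]+\Big\{\frac{d+1}{d}\|\mathcal O\|^2-\mathbb E[\hat r_{\mathcal O}^2]\Big\}.\;} \tag{10}
$$

If $\boldsymbol\mu$ is tight rank-1, then $\hat r_{\mathcal O}$ is unbiased by Eq. (4). Equation (9) with $\hat o=\hat r_{\mathcal O}$ shows that the term in braces vanishes. This proves (a).

For an arbitrary POVM, Eq. (5) gives, for each outcome $b$,

$$
\int dU\,\hat r_U(b)^2=\frac{d+1}{d-1}\Big(\operatorname{tr}\sigma_b^2-\frac1d\Big)\|\mathcal O\|^2. \tag{11}
$$

Over the orbit of $\mathcal O$, the term in braces therefore averages to $\frac{d+1}{d-1}(1-\wp)\|\mathcal O\|^2\ge0$. This proves Eq. (8) and the lower bound.

Suppose the bound is attained and $\mathcal O\neq0$. Then $\hat r_U=\hat o_U$ almost everywhere, so by continuity $\hat r_U$ is unbiased for every $U$. The orbit of $\mathcal O$ spans the traceless Hermitian operators, since by Eq. (5) no nonzero one is orthogonal to it. By linearity and $\hat r_I=1$, all reference estimators are unbiased, and Eq. (4) shows that $\boldsymbol\mu$ is tight rank-1. The converse follows from (a). ∎

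*Number of samples* — Let $\boldsymbol\mu$ be tight rank-1. For a rank-1 projector we have $\|\mathcal O_0\|^2=1-1/d$, so

$$
\overline{\operatorname{Var}}[\hat r_{\mathcal O}]=1-\frac{1+P}{d(d+1)}<1 .
$$

More generally, take $M$ observables with $\|\mathcal O_j\|\le1$. This includes all rank-1 observables of operator norm at most one. Measure $N$ copies of $U\rho U^\dagger$, and estimate each observable by the sample mean of $\hat r_{\mathcal O_j}$. By Chebyshev's inequality and a union bound, all errors are below $\epsilon$ with probability at least $1-\delta$ once

$$
N\ge\frac{3M}{2\delta\epsilon^2}, \tag{12}
$$

whatever the dimension. The probability is over the Haar-random $U$ and the outcomes. We have not optimized the dependence on $M$ and $\delta$.

The same guarantee holds for any *fixed* state and Haar-rotated observables. Indeed, Eq. (11) equals $\frac{d+1}{d}\|\mathcal O\|^2$ for every outcome, so the outcome probabilities drop out of the averaged second moment. With Eq. (5), this gives $\int dU\operatorname{Var}[\hat r_U|\rho]=c_P\|\mathcal O_0\|^2$.

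Some averaging is necessary: for 2-designs with $O(d^2)$ outcomes, the variance of the worst state and projector grows linearly with $d$ [11].

*Shadow tomography and state tomography* — The same square proves Scott's bound for state estimation [6], which is Eq. (16) of Ref. [5]. Let $\tilde\mu_b$ be any Hermitian unbiased estimator of the state, and set $R_b=(d+1)\sigma_b-I$. For observables of arbitrary trace, Eq. (1) gives

$$
d\,\mathbb E[\hat o\,\hat r_{\mathcal O}]=(d+1)\|\mathcal O\|^2-(\operatorname{tr}\mathcal O)^2 .
$$

Take $\hat o(b)=\langle\mathcal O,\tilde\mu_b\rangle$ and sum over an orthonormal basis of observables to get $\mathbb E\langle\tilde\mu_b,R_b\rangle=d^2+d-1$. We also have $\mathbb E\|R_b\|^2=(d+1)^2\wp-d-2$. The averaged mean squared error is therefore

$$
\mathbb E\|\tilde\mu_b\|^2-P=d^2+d-1-P+(d+1)^2(1-\wp)+\mathbb E\|\tilde\mu_b-R_b\|^2. \tag{13}
$$

This is at least $d^2+d-1-P$. By Eq. (4), equality holds iff $\boldsymbol\mu$ is tight rank-1 and $\tilde\mu_b=R_b$.

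## IV. General frames and 3-designs

In this section, we recover the other variance formulas of Ref. [5]. The frame superoperator appears here because some of them are stated in terms of it.

*Minimum-variance estimators* — Let $\boldsymbol\mu$ be informationally complete, meaning that its elements span the Hermitian operators. Let $\tau$ be a state with $p_b=\langle\mu_b,\tau\rangle>0$ for all $b$, and define

$$
\mathcal F_\tau(X)=\sum_b\frac{\langle\mu_b,X\rangle}{p_b}\mu_b,\qquad
\hat g(b)=\frac{\langle\mu_b,\mathcal F_\tau^{-1}(\mathcal O)\rangle}{p_b}.
$$

As shown in Appendix A, $\hat g$ is unbiased, and every unbiased $\hat o$ satisfies

$$
\sum_bp_b\,\hat o(b)^2=\langle\mathcal O,\mathcal F_\tau^{-1}(\mathcal O)\rangle+\sum_bp_b\,[\hat o(b)-\hat g(b)]^2. \tag{14}
$$

Thus $\hat g$ is the unique minimum-variance unbiased estimator at $\tau$. For $\tau=I/d$ it is called the *canonical estimator*, and by Eq. (6) it uniquely minimizes the averaged variance. For tight rank-1 measurements it therefore coincides with $\hat r_{\mathcal O}$.

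*Bounds via eigenvalues* — The map $\mathcal F_{I/d}$ is self-adjoint and sends $I$ to $dI$. It therefore restricts to a map $\tilde{\mathcal F}$ on the traceless operators, with eigenvalues $0<\lambda_1\le\dots\le\lambda_m$, where $m=d^2-1$. The canonical estimator of $I$ is the constant 1, so Eqs. (6) and (14) give

$$
\overline{\operatorname{Var}}[\hat g]=\langle\mathcal O_0,\tilde{\mathcal F}^{-1}(\mathcal O_0)\rangle-\kappa\|\mathcal O_0\|^2. \tag{15}
$$

The ratio $\overline{\operatorname{Var}}[\hat g]/\|\mathcal O_0\|^2$ thus has minimum $1/\lambda_m-\kappa$ and maximum $1/\lambda_1-\kappa$. Applying Eq. (5) to the eigenvectors shows that its average over the orbit of $\mathcal O$ is $\operatorname{tr}(\tilde{\mathcal F}^{-1})/m-\kappa$.

In terms of $t_1=\operatorname{tr}\tilde{\mathcal F}$ and $t_2=\operatorname{tr}\tilde{\mathcal F}^2$, Appendix B gives

$$
\max_{\mathcal O_0\neq0}\frac{\overline{\operatorname{Var}}[\hat g]}{\|\mathcal O_0\|^2}\ge\frac1{\lambda^*}-\kappa,\qquad
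\lambda^*=\frac{t_1}{m}-\frac1m\sqrt{\frac{mt_2-t_1^2}{m-1}}, \tag{16}
$$

with equality iff $\lambda_1=\dots=\lambda_{m-1}$. This is Eq. (26) of Ref. [5].

*Worst-case variance for 3-designs* — Suppose that

$$
d(d+1)(d+2)\,\mathbb E[\sigma_b^{\otimes3}]=\sum_{\pi\in S_3}W_\pi,
$$

where $W_\pi$ permutes the tensor factors. Tracing out one factor gives Eq. (3).

Let $\mathcal O$ be traceless, and write $\langle\mu_b,\rho\rangle=q_b(1+d\langle\rho_0,\sigma_b\rangle)$. In the second moment of $\hat r_{\mathcal O}$, the first summand contributes Eq. (9). The second pairs the $W_\pi$ with $\rho_0\otimes\mathcal O\otimes\mathcal O$. All three factors are traceless, so only the two 3-cycles contribute. The second moment is therefore

$$
\frac{d+1}{d}\operatorname{tr}\mathcal O^2+\frac{2(d+1)}{d+2}\operatorname{tr}(\rho_0\mathcal O^2).
$$

For every state and every observable, it follows that

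$$
\operatorname{Var}[\hat r_{\mathcal O}|\rho]=\frac{d+1}{d+2}\big[\operatorname{tr}\mathcal O_0^2+2\operatorname{tr}(\rho\,\mathcal O_0^2)\big]-\langle\mathcal O_0,\rho\rangle^2\le3\|\mathcal O_0\|^2, \tag{17}
$$

as in Refs. [2,5].

## V. Relation with earlier derivations

*The spectral route* — Tight measurements, their equivalence with 2-designs, and their optimality for linear state tomography are due to Scott [6]; see also Ref. [8]. The shortest earlier proof of this optimality that we know is Zhu's [10, Theorem 1]. It takes as given that the best estimator has error $\operatorname{tr}(\mathcal F_{I/d}^{-1})-P$, and minimizes this quantity over the admissible spectra.

Reference [5] follows this route for observables, using Lagrange multipliers for both optimizations. The optimization over estimators can also be done by a minimum-norm argument [6,7,12], which is the one reproduced in Appendix A.

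Our proof of the theorem needs neither optimization. It never determines the best estimator of a non-tight measurement, because Eq. (9) holds for all unbiased estimators at once. Table I lists the differences.

| Step | Earlier derivations [5,6,10,12] | Here |
|---|---|---|
| Estimator | Invert the frame superoperator | Eq. (2) |
| Best estimator | Lagrange multipliers or minimum-norm dual frame | Eq. (10) |
| Exact variance | Quadratic form of the inverse superoperator | Eq. (10) |
| Best measurement | Bound $\operatorname{tr}\mathcal F$, then minimize $\operatorname{tr}\mathcal F^{-1}$ | Average of Eq. (10) |
| Equality case | Identify the extremal spectrum with a design | The square vanishes |

**Table I.** The steps of the main theorem in the two approaches.

*Origin of the ingredients* — Correlating an unbiased estimator with a fixed function is the idea behind the Cramér–Rao inequality [13]. Indeed, for traceless $\mathcal O$, the function $\hat r_{\mathcal O}$ is proportional to the score at $I/d$ in the direction $\mathcal O$. Bounding the squared scores on average over directions is in the spirit of Gill and Massar [14]. A similar use of unbiasedness, for a fixed Pauli-symmetric ensemble, appears in Ref. [15, Corollary 8]. The trace of the reconstruction formula, which underlies Eq. (13), is also used in Welch bounds for dual pairs of frames [16].

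Equation (5) is a case of Schur orthogonality. The value $\frac{d+1}{d}\|\mathcal O_0\|^2$ of the averaged second moment of a 2-design is well known and already easy to compute; see, e.g., Ref. [11, Eq. (9)]. Our contribution is to use the possibly biased estimator (2) as a common reference for all measurements. The optimality statements then follow from the same calculation as the variance formula.

## VI. Conclusions and forward look

We have derived the averaged variance of tight rank-1 measurements, together with their optimality, from the single identity (10). Its average, Eq. (8), splits the excess variance of any unbiased protocol into two nonnegative parts. One measures the impurity of the POVM elements, and the other the distance of the estimator from Eq. (2). A nearly optimal protocol must make both small.

Yang, Chen, and Zhu [11] have shown that the variance of a 2-design remains bounded, on average over observables, even when the worst state is chosen for each observable. That result goes beyond Ref. [5] and is not reproved here. It would be interesting to know whether it admits an equally elementary proof.

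## Appendix A: Minimum-variance estimators

We prove Eq. (14). The map $\mathcal F_\tau$ is self-adjoint, and $\langle X,\mathcal F_\tau(X)\rangle=\sum_b\langle\mu_b,X\rangle^2/p_b$. It is thus positive definite when the $\mu_b$ span.

Set $X=\mathcal F_\tau^{-1}(\mathcal O)$. Then $\sum_b\hat g(b)\mu_b=\mathcal F_\tau(X)=\mathcal O$, so $\hat g$ is unbiased. With this $X$, Eq. (1) reads

$$
\sum_bp_b\,\hat o(b)\,\hat g(b)=\langle\mathcal O,\mathcal F_\tau^{-1}(\mathcal O)\rangle
$$

for every unbiased $\hat o$, including $\hat g$ itself. Expanding $\sum_bp_b[\hat o(b)-\hat g(b)]^2$ gives Eq. (14).

Summing Eq. (14) over an orthonormal basis of observables gives the corresponding result for states [6,9]. The optimal unbiased state estimator at $\tau$ is $\mathcal F_\tau^{-1}(\mu_b)/p_b$, and its mean squared error is $\operatorname{tr}\mathcal F_\tau^{-1}-\operatorname{tr}\tau^2$.

## Appendix B: Bound in terms of two traces

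*The inequality* — Equation (16) follows from $\lambda_1\le\lambda^*$, an inequality found in Wolkowicz and Styan [17]. To prove it, set $x_k=\lambda_k-\lambda_1\ge0$. Since $\sum_kx_k^2\le(\sum_kx_k)^2$,

$$
mt_2-t_1^2=m\sum_kx_k^2-\Big(\sum_kx_k\Big)^2\le(m-1)\Big(\sum_kx_k\Big)^2=(m-1)(t_1-m\lambda_1)^2 .
$$

Taking square roots gives $0<\lambda_1\le\lambda^*$. Equality holds iff at most one $x_k$ is nonzero.

*Attainability* — This extremal spectrum is the one identified in Appendix E of Ref. [5]. It cannot be realized by a POVM for every pair $(t_1,t_2)$ that arises from a POVM. To see this, note that $\langle\sigma_b,X\rangle^2\le\langle\sigma_b,X^2\rangle$ implies

$$
\langle X,\mathcal F_{I/d}(X)\rangle\le d\sum_b\langle\mu_b,X^2\rangle=d\|X\|^2,
$$

so that $\lambda_m\le d$.

Now take $d=3$. Measure in a fixed basis with probability $1-\eta$, and with a tight rank-1 POVM with probability $\eta>0$. As $\eta\to0$, the spectrum of $\tilde{\mathcal F}$ tends to $(0,\dots,0,3,3)$, so $(t_1,t_2)\to(6,18)$. The extremal spectrum with the same traces has largest eigenvalue $t_1-7\lambda^*\to(6+\sqrt{756})/8>3$, which is impossible.

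## Appendix C: Toy example

We check Eq. (13) on the informationally complete qubit POVM of Appendix H of Ref. [5]. Let $e_1,e_2,e_3$ be the coordinate vectors, and set $u=e_1+e_2+e_3$. The weights are $q=(\frac16,\frac16,\frac16,\frac12)$. The states $\sigma_b$ have Bloch vectors $e_1,e_2,e_3,-u/3$, so $\wp=5/6$.

The unique unbiased state estimator has unit trace, with Bloch vector $6e_b-u$ for $b\le3$ and $-u$ for $b=4$. The left-hand side of Eq. (13) is thus

$$
\tfrac12\cdot14+\tfrac12\cdot2-P=8-P .
$$

The operators $R_b$ have Bloch vector $3e_b$ for $b\le3$ and $-u$ for $b=4$. Hence $\|\tilde\mu_b-R_b\|^2$ equals 3 for $b\le3$ and vanishes for $b=4$. The right-hand side is

$$
5-P+\tfrac32+\tfrac32=8-P .
$$

In this example, the two parts of the excess error are equal.
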